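# Quantile Regression Neural Networks: Posterior Sampling in Polynomial Time at Sublinear Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article proves that a Bayesian quantile regression neural network can be sampled in polynomial time by Gibbs sampling combined with random walk Metropolis–Hastings steps. The network has one hidden layer, independent normal priors and an asymmetric Laplace working likelihood. For $n$ observations in fixed dimension, a number of hidden nodes of order $n^{2/3}$ suffices. From essentially any starting value, the chain then comes within $e^{-n}$ of the posterior in total variation after polynomially many iterations. The same posterior estimates every conditional quantile function of bounded network variation with squared error of order $n^{-1/3}\log n$. With three or more covariates, no fixed hidden layer of that width can achieve this. The errors may be heteroscedastic and need not have any moments. The proof rests on a general entropy inequality, which excludes bottlenecks when a convex loss depends on a sum of many small contributions.

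## 1. Introduction

Quantile regression (Koenker and Bassett, 1978) describes how a chosen quantile of a response depends on covariates. Its usual Bayesian version adopts the asymmetric Laplace distribution (ALD) as a working likelihood (Yu and Moyeed, 2001). Kozumi and Kobayashi (2011) derived a Gibbs sampler from a normal mixture representation of the ALD. For linear models, Khare and Hobert (2012) showed that this sampler is geometrically ergodic, and Sriram et al. (2013) proved posterior consistency under misspecification.

Jantre, Bhattacharya and Maiti (2020) replaced the linear predictor by a network with $k$ logistic hidden nodes. They called the model a Bayesian quantile regression neural network (BQRNN). Following Lee (2000), they proved posterior consistency for $k\to\infty$ with $k\le n^a$, $a<1$. Their algorithm draws the latent scales and output weights by Gibbs steps, and moves each hidden node by random walk Metropolis–Hastings. They reported slow convergence and a noticeable dependence on the starting hidden weights, and left these difficulties for further research.

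The difficulty is common to Bayesian neural networks. Exact posteriors can attain nearly optimal rates (Kong and Kim, 2024), yet the chains used to compute them often fail to converge (Papamarkou et al., 2022). Existing sampling guarantees require very large networks.

- McDonald and Barron (2024) treat squared error loss through a log-concave coupling. For an untempered posterior they need the number of parameters to be at least of order $n^2$. They state that they could not combine polynomial-time sampling with control of the statistical risk.
- Tiwary, Jhajharia and Banerjee (2026) prove a logarithmic Sobolev inequality for two-layer classification networks with $k^{-1/2}$ scaling when $k\gg n^2$.
- Wang (2024) and Chewi, Nitanda and Zhang (2024) prove such inequalities for mean-field networks with smooth losses. The resulting general bounds deteriorate at least exponentially in $n/k$.

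In this article we obtain polynomial mixing together with a risk bound for $k$ of order $n^{2/3}$. The network thus has far fewer parameters than observations, and its width lies in the range studied by Jantre et al. The likelihood is nonsmooth and misspecified, and the algorithm uses no annealing. We know of no earlier result giving both guarantees for a Bayesian neural network of sublinear width whose hidden layer must be learned.

The main tool is an entropy inequality, which draws on two earlier ideas. Ascolani, Lavenant and Zanella (2024) combined triangular transport with convexity to study Gibbs samplers for log-concave targets. Marton (1996) used sequential maximal couplings with Pinsker's inequality. Our target is not log-concave, and our inequality requires nothing of the prior of a single node. We also use the principle that a metastable distribution satisfies local optimality conditions, as developed by Liu et al. (2024).

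Section 2 recalls the ALD and its mixture representation. Section 3 specifies the network and the algorithm, states the results and outlines the proof. Section 4 discusses their limitations. The lemmas and proofs are in the Appendix.

## 2. Bayesian Quantile Regression

Fix $\tau\in(0,1)$ and let $\rho_\tau(r)=r\{\tau-I(r<0)\}$. For data $(X_i,Y_i)$, $i=1,\dots,n$, and a candidate quantile function $f$, write $r_i=Y_i-f(X_i)$. The ALD likelihood with scale $\sigma$ is proportional to $e^{-J(f)}$, where
$$J(f)=\frac1\sigma\sum_{i=1}^n\rho_\tau(r_i).$$
We keep $\sigma$ fixed, as Jantre et al. do in their consistency theory. It may be any positive constant.

Put $\xi=1-2\tau$. Up to a constant factor,
$$e^{-\rho_\tau(r)/\sigma}\propto\int_0^\infty v^{-1/2}\exp\Big\{-\frac{r^2}{4\sigma v}-\frac{v}{4\sigma}+\frac{\xi r}{2\sigma}\Big\}\,dv. \tag{2.1}$$
This follows from $\int_0^\infty v^{-1/2}e^{-x/v-yv}\,dv=\sqrt{\pi/y}\,e^{-2\sqrt{xy}}$.

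Each observation therefore receives a latent scale $v_i$. Given $f$, the $v_i$ are independent generalized inverse Gaussian variables, with densities proportional to the integrand in (2.1). By the same integral, $\omega_i=1/(2\sigma v_i)$ satisfies
$$E(e^{-t\omega_i}\mid f)=\exp\Big\{-\frac{\sqrt{r_i^2+2t}-|r_i|}{2\sigma}\Big\},\qquad t\ge0. \tag{2.2}$$

## 3. Bayesian Quantile Regression Neural Network

### 3.1 Model

Let $\psi$ be the logistic function. For $x\in[0,1]^p$ and $\gamma\in\mathbb R^{p+1}$, write $\tilde x=(1,x)$ and $\varphi_\gamma(x)=\psi(\gamma^T\tilde x)-\frac12$. Then $|\varphi_\gamma|\le\frac12$ and $\varphi_{-\gamma}=-\varphi_\gamma$. The conditional quantile is modeled by
$$f_\theta(x)=\frac1k\sum_{j=1}^k w_j\varphi_{\gamma_j}(x),\qquad \theta=(\theta_1,\dots,\theta_k),\quad\theta_j=(w_j,\gamma_j).$$
This is the BQRNN with output weights $\beta_j=w_j/k$ and output bias $-\frac12\sum_j\beta_j$. Constants are supplied by saturated nodes. The priors are independent, with
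$$w_j\sim N(0,1/\log n),\qquad \gamma_j\sim N(0,n^2I_{p+1}).$$

We write $\pi$ for the posterior of $(\theta,v)$ and for its marginals. For a set $B$, we write $\pi_B=\pi(\cdot\mid B)$.

### 3.2 MCMC Algorithm

At each iteration the chain holds with probability $1/2$. Otherwise it performs one of the following $k+2$ updates, chosen uniformly at random.

(a) Draw $v$ from its conditional law given $\theta$, described in Section 2.

(b) Draw $w$ from $N\big(\Sigma G^T\Omega(Y-\xi v),\Sigma\big)$. Here $G_{ij}=\varphi_{\gamma_j}(X_i)/k$, $\Omega=\operatorname{diag}(\omega_i)$ and $\Sigma^{-1}=G^T\Omega G+(\log n)I$.

(c$_j$) For $j=1,\dots,k$: propose $\gamma_j'=\gamma_j+z$, where $z$ has a symmetric density $h$. Accept by the Metropolis rule for $\pi(\theta,v)$, keeping all other variables fixed.

These are the updates of Jantre et al., run in random order and with $\sigma$ fixed. The resulting kernel $P$ is lazy and reversible with respect to $\pi$. We write $Q(A)=\int_AP(\cdot,A^c)\,d\pi$ for the stationary flow out of a set $A$.

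### 3.3 Theoretical Validity: Mixing Time and Posterior Contraction

Let $\mu_0$ be the true conditional $\tau$-quantile function, and let $\|\cdot\|$ be the $L^2$ norm under the law of $X$.

**Definition 1 (Variation class).** $\mathcal B_V$ is the $\|\cdot\|$-closure of the finite sums $\sum_l a_l\varphi_{\gamma_l}$ with $\sum_l|a_l|\le V$.

For suitable $V$, this class contains any given finite logistic network, any finite sum of ridge functions of bounded variation, and any function in the Fourier class of Barron (1993). Its members may be discontinuous.

We make four assumptions, with fixed constants $L,V\ge1$ and $b\ge3$.

- **(A1)** The observations are i.i.d., and $X$ has a density at most $L$ on $[0,1]^p$. Given $X$, the error $Y-\mu_0(X)$ has a density that is at most $L$ everywhere and at least $1/L$ on $[-1/L,1/L]$.
- **(A2)** $\mu_0\in\mathcal B_V$.
- **(A3)** The increments satisfy $h(z)\ge b^{-1}(1+|z|)^{-b}$.
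- **(A4)** Under the initial law $\nu$, the parameter $\theta$ has a density at most $\exp(n^b)$, supported in $[-n^b,n^b]^{(p+2)k}$. The initial $v$ is drawn by update (a).

Student $t$ increments of any fixed scale satisfy (A3) for some $b$. The initial law may depend on the data. In particular, (A4) allows any polynomially bounded starting value, after each coordinate is jittered uniformly over an interval of length $e^{-n}$.

**Theorem 1.** *Assume (A1)–(A3). There are constants $C_0,C,A,n_0$, depending only on $p,\tau,\sigma,L,V,b$, such that the following holds for $n\ge n_0$ and*
$$C_0\,n^{2/3}\le k\le n.$$
*With probability at least $1-1/n$ over the data:*

*(i) for every $\nu$ satisfying (A4) and every $t\ge n^A$,*
$$\|\nu P^t-\pi\|_{TV}\le e^{-n};$$

*(ii) the posterior satisfies*
$$\pi\Big(\|f_\theta-\mu_0\|^2>C\,\frac{k\log n}{n}\Big)\le n^{-4}.$$

Take $k=\lceil C_0n^{2/3}\rceil$. By a union bound, the average of up to $n^2$ draws after burn-in has squared error $O(n^{-1/3}\log n)$ with probability tending to one. Part (i) also shows that the draws reproduce all posterior probabilities, including those that define credible intervals.

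This accuracy requires learning the hidden layer. For uniform $X$, every fixed linear space of dimension $k$ leaves a squared error of order at least $k^{-1/p}$ for some member of $\mathcal B_V$ (Siegel and Xu, 2024). At the present width this equals $n^{-2/(3p)}$, which is polynomially larger than our bound when $p\ge3$.

The proof of Theorem 1 uses a general result, in which $\pi$ temporarily denotes an arbitrary Gibbs measure. Let $\lambda_1,\dots,\lambda_k$ be probability measures on Borel subsets of Euclidean spaces. Let $H$ be a measurable function on the product of these sets, with $\sup H-\inf H\le D$, and put
$$\pi(d\theta)\propto e^{-H(\theta)}\prod_j\lambda_j(d\theta_j).$$
Let $P_j$ be the kernel that redraws $\theta_j$ from its full conditional. Write $\theta^{j\leftarrow y}$ for $\theta$ with $\theta_j$ replaced by $y$.

**Definition 2 (Regular point).** A point $\theta$ is *$\delta$-regular* if, for every $\theta'$,
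$$\sum_{j=1}^k\big\{H(\theta^{j\leftarrow\theta_j'})-H(\theta)\big\}\le H(\theta')-H(\theta)+\delta\,\#\{j:\theta_j\ne\theta_j'\}. \tag{3.1}$$

Suppose that $H$ is a convex function of a sum $\sum_jz_j(\theta_j)$. Then $\theta$ is $\delta$-regular whenever the error of linearizing this function at $\theta$ is at most $\delta$ for every change of one summand. Indeed, the linear terms add up, and by convexity their sum is at most $H(\theta')-H(\theta)$.

**Theorem 2.** *Let $\pi(B)=e^{-\kappa}>0$, $\delta\ge0$ and $0<\epsilon\le1/3$. Suppose that the $\delta$-regular points have $\pi_B$-probability at least $1-\epsilon$, and that $\pi_BP_j(B^c)\le\epsilon$ for every $j$. Then*
$$\kappa\le\frac{k\delta^2}{8}+k\epsilon\,\big\{2\kappa+2\log(1/\epsilon)+1+6D+\delta\big\}.$$

Thus, when $k\delta^2$ is small, a set that traps the single-node updates must carry almost all of the mass.

**Corollary 3.** *If every point is $\delta$-regular and $k\delta^2\le1$, then the Gibbs sampler $k^{-1}\sum_jP_j$ has conductance at least $\{100k^2(1+D+\log k)\}^{-1}$, whatever the measures $\lambda_j$ are.*

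For example, take the loss $\frac12\sum_i\{Y_i-f(X_i)\}^2$ and nodes bounded by $V/k$, as in McDonald and Barron (2024). Then $\delta=2nV^2/k^2$, so Corollary 3 applies once $k\ge(2nV^2)^{2/3}$. This calculation is the origin of the exponent $2/3$. It does not bound the cost of an exact node update in high dimension.

We now outline the proof of Theorem 1. Suppose that the chain has a bottleneck.

1. Given the hidden weights, the posterior of $w$ is log-concave. The bottleneck may therefore be taken to depend on the hidden weights alone (Lemma 4).
2. Inside a bottleneck, strongly favorable Metropolis moves must be rare. This forces every output weight to be $O(1/k)$ and the network to be accurate (Lemma 5). At such states, update (c$_j$) is comparable with an exact node update.
3. The ALD loss has kinks, so $\delta$ depends on the number of nearly zero residuals. On a set of posterior mass $e^{-\kappa}$, this number is controlled by $\kappa$ (Lemma 6).
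4. Theorem 2 in turn bounds $\kappa$ in terms of $\delta$. The two bounds together are incompatible with a bottleneck.

## 4. Conclusion

With heavy-tailed increments and a width of order $n^{2/3}$, the Gibbs and Metropolis–Hastings scheme for the BQRNN forgets its starting value in polynomial time. It converges to a posterior that learns the hidden layer and remains accurate under misspecification.

The theorem has several limitations. The exponent $A$ is large and grows with $p$, so it does not prescribe a practical run length. The prior variances depend on $n$, and we do not treat Gaussian increments or a prior on $\sigma$. We make no claim about the frequentist coverage of credible sets.

The rate $n^{-1/3}\log n$ is also not minimax. The entropy bounds of Siegel and Xu (2024) correspond to the squared rate $n^{-(p+1)/(2p+1)}$ on $\mathcal B_V$. Whether the sampler still mixes in polynomial time at the smaller widths associated with that rate remains open.

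## Appendix A. Lemmas for the Mixing Proof

Throughout, $n^{2/3}\le k\le n$ and $n$ is sufficiently large. Positive constants $c,C$ may change between occurrences. All constants depend only on $p,\tau,\sigma,L,V,b$. Put $\Theta_R=[-R,R]^{(p+2)k}$.

For a given $\theta$, define
$$g_i=\frac{\operatorname{sign}(r_i)-\xi}{2\sigma},\qquad \langle g,f\rangle=\sum_ig_if(X_i),\qquad \Gamma(\gamma)=\frac{\langle g,\varphi_\gamma\rangle}{k\log n},\qquad M=\sup_\gamma|\Gamma(\gamma)|.$$
Note that $|g_i|\le1/\sigma$. The check function is convex and is linear on each half-line. Hence, for every bounded $\Delta$,
$$0\le J(f_\theta+\Delta)-J(f_\theta)+\langle g,\Delta\rangle\le\frac{\|\Delta\|_\infty}{\sigma}\,\#\{i:|r_i|\le\|\Delta\|_\infty\}. \tag{A.1}$$

By (A2), we can fix a finite sum $f^*=\sum_la_l\varphi_{\gamma_l^*}$ with $\sum_l|a_l|\le V$ and $\|f^*-\mu_0\|\le n^{-3}$.

**Lemma 1.** *There are fixed powers $K$ and $R$ of $n$, both at least $2n$, with the following property. For all data and every $\nu$ satisfying (A4),*
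$$d\nu/d\pi\le e^K,\qquad \pi(\Theta_{R-1}^c)\le e^{-3K}.$$

*Proof.* We have $|J(f_\theta)-J(0)|\le n\|w\|_\infty/\sigma$. Under the prior, the variable $e^{J(0)-J(f_\theta)}$ therefore has mean at least $e^{-Cn^2}$ and second moment at most $e^{Cn^2}$.

It follows that the posterior density of $\theta$ is at least $\exp(-n^C)$ on $\Theta_{n^b}$. The conditional laws of $v$ under $\nu$ and $\pi$ agree, so the first bound holds.

By the Cauchy–Schwarz inequality, the posterior probability of any event is at most $e^{Cn^2}$ times the square root of its prior probability. The prior probability of $\Theta_{R-1}^c$ is at most $Ck\exp\{-(R-1)^2/(2n^2)\}$. A sufficiently large power $R$ gives the second bound. ∎

**Lemma 2.** *With probability at least $1-4n^{-2}$, the following hold for all $\theta\in\Theta_R$ and all unit vectors $a\in\mathbb R^{p+1}$:*
$$\sum_i\min\Big(1,\frac1{k|r_i|}\Big)\le Ck, \tag{A.2}$$
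$$\sum_i\exp(-n|a^T\tilde X_i|)\le k, \tag{A.3}$$
$$J(f_\theta)-J(f^*)\ge\frac{cn\|f_\theta-\mu_0\|^2}{W}-CWk\log n, \tag{A.4}$$
*where $W=V+\|f_\theta\|_\infty$.*

*Proof.* On $\Theta_R$, the map $\theta\mapsto f_\theta$ is $CR$-Lipschitz for the supremum norms. Hence a net of at most $e^{Ck\log n}$ parameters approximates every $f_\theta$ uniformly to within $n^{-2}$. After adjusting constants, it suffices to prove (A.2) and (A.4) on this net.

We use Chernoff's bound: a sum of independent $[0,1]$-valued variables with total mean $\bar m$ exceeds $x$ with probability at most $(e\bar m/x)^x$.

In (A.2), the bounded error density gives $\bar m\le Cn\log n/k\le kn^{-1/4}$. For $x=C'k$ with $C'\ge e$, the failure probability is at most $n^{-C'k/4}$. For large $C'$ this beats the size of the net.

For (A.3), we have $\Pr(|a^T\tilde X|\le t)\le Ct$ uniformly in $a$. Indeed, either the last $p$ coordinates of $a$ have norm bounded below, so that the bound on the density of $X$ applies, or $|a^T\tilde x|\ge1/2$ on the cube. Thus $\bar m\le C$. Apply Chernoff's bound with $x=k/2$ on an $n^{-3}$-net of the sphere.

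For (A.4), put $\Delta=f_\theta-\mu_0$ and
$$D_i=\rho_\tau(Y_i-f_\theta(X_i))-\rho_\tau(Y_i-\mu_0(X_i)).$$
Then $|D_i|\le|\Delta(X_i)|\le W$. Let $F_x$ be the conditional distribution function of the error. By (A1),
$$E(D_i\mid X_i=x)=\int_0^{\Delta(x)}\{F_x(t)-\tau\}\,dt\ge c\min\{\Delta(x)^2,|\Delta(x)|\}\ge\frac{c\,\Delta(x)^2}{W}.$$
Bernstein's inequality now gives, simultaneously over the net,
$$\sum_iD_i\ge\frac{cn\|\Delta\|^2}{W}-C\sqrt{n\|\Delta\|^2k\log n}-CWk\log n.$$
The middle term is absorbed into the other two. Finally, Markov's inequality gives $\sum_i|f^*-\mu_0|(X_i)\le1$ with probability at least $1-n^{-2}$. On that event $J(f^*)\le J(\mu_0)+1/\sigma$. ∎

Two consequences of Lemma 2 will be used. First, (A.2) implies
$$\#\{i:|r_i|\le x/k\}\le Cxk\qquad(x\ge1,\ \theta\in\Theta_R). \tag{A.5}$$

Second, if $|\gamma|>n$ and $a=\gamma/|\gamma|$, then $|\varphi_\gamma-\varphi_{na}|\le\exp(-n|a^T\tilde x|)$. By (A.3), the maximum of $|\Gamma|$ over $|\gamma|\le n$ is therefore at least $M-1$. The function $\Gamma$ is odd and $n$-Lipschitz. So for each sign $s=\pm1$,
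$$s\Gamma\ge M-2\quad\text{on some ball of radius }1/n\text{ inside }\{|\gamma|\le n+1\}. \tag{A.6}$$

**Lemma 3.** *Assume the event of Lemma 2. Fix $\theta\in\Theta_R$, a node $j$ and a proposal $\gamma'$, and draw $v$ from $\pi(\cdot\mid\theta)$. With probability at least $1/2$, the log Metropolis ratio of update (c$_j$) is at least*
$$w_j\{\Gamma(\gamma')-\Gamma(\gamma_j)\}\log n-C(1+w_j^2)-\frac{|\gamma'|^2}{2n^2}.$$

*Proof.* Let $d_i=(\varphi_{\gamma'}-\varphi_{\gamma_j})(X_i)/k$, so that $|d_i|\le1/k$. Let $u_i=\omega_ir_i-\xi/(2\sigma)$. By (2.1), the likelihood contributes
$$w_j\sum_iu_id_i-\frac{w_j^2}{2}\sum_i\omega_id_i^2$$
to the log ratio. The prior contributes at least $-|\gamma'|^2/(2n^2)$. By (A.2),
$$S:=\sum_i\min\{k^{-1},(k^2|r_i|)^{-1}\}\le C.$$

Apply (2.2) together with the inequality $\sqrt{r^2+y^2}-|r|\le\min(y,y^2/|r|)$, valid for $y>0$. For $x\ge1$ this gives
$$E\exp\Big(-\frac{\sum_i\omega_i}{2x^2k^2}\Big)\ge1-\frac{S}{2\sigma x}.$$
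Taking $x$ to be a large constant shows that $\sum_i\omega_id_i^2\le C$ with probability at least $3/4$.

For $r_i\ne0$, differentiation of (2.2) gives $E\omega_i=1/(2\sigma|r_i|)$ and $\operatorname{Var}\omega_i=1/(2\sigma|r_i|^3)$. The independent variables $u_i-g_i$ thus have mean zero, first absolute moment at most $1/\sigma$, and variance $1/(2\sigma|r_i|)$. They vanish when $r_i=0$. Use the first moment where $|r_i|\le1/k$ and the variance elsewhere:
$$E\Big|\sum_i(u_i-g_i)d_i\Big|\le\frac S\sigma+\sqrt{\frac S{2\sigma}}.$$
Hence $|\sum_i(u_i-g_i)d_i|\le C$ with probability at least $3/4$. Since $\sum_ig_id_i=\{\Gamma(\gamma')-\Gamma(\gamma_j)\}\log n$, the lemma follows. ∎

**Lemma 4.** *For every measurable set $A$ of states, there is a set $B$ depending only on the hidden weights such that*
$$\pi(A\triangle B)\le n^4Q(A),\qquad Q(B)\le n^4Q(A).$$

*Proof.* Fix the hidden weights $\gamma$. Let $T$ be the reversible kernel on $w$ that performs update (a) and then update (b). We first bound its spectral gap.

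By the integral in Section 2, the Hellinger affinity between the laws of $v$ given $w$ and given $w'$ equals
$$\exp\Big[-\frac1{2\sigma}\sum_i\Big\{\sqrt{\frac{r_i^2+r_i'^2}{2}}-\frac{|r_i|+|r_i'|}{2}\Big\}\Big]\ge\exp\Big(-\frac{n|w-w'|}{4\sigma}\Big).$$
Consequently, $\|T(w,\cdot)-T(w',\cdot)\|_{TV}\le1/2$ whenever $|w-w'|\le\sigma/(2n)$.

The conditional law $\pi^\gamma$ of $w$ has a log-concave density with respect to the standard normal law. For any such law, every measurable partition $S_1,S_2,S_3$ satisfies
$$\pi^\gamma(S_3)\ge(\log2)\operatorname{dist}(S_1,S_2)\,\pi^\gamma(S_1)\pi^\gamma(S_2)$$
(Cousins and Vempala, 2014).

Given a set $E$, take $S_1=\{w\in E:T(w,E^c)<1/4\}$ and $S_2=\{w\notin E:T(w,E)<1/4\}$. These sets are at distance at least $\sigma/(2n)$, and the flow out of $E$ is at least $\pi^\gamma(S_3)/8$. If $S_3$ carries half the mass of $E$ or of $E^c$, this flow is at least $\pi^\gamma(E)\pi^\gamma(E^c)/16$. Otherwise, the isoperimetric inequality bounds it below by $cn^{-1}\pi^\gamma(E)\pi^\gamma(E^c)$. By Cheeger's inequality, $T$ has spectral gap at least $cn^{-2}$.

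Now put $F=1_A$, $F_1=E(F\mid w,\gamma)$ and $F_2=E(F\mid v,\gamma)$, with expectations under $\pi$. Updates (a) and (b) are orthogonal projections in $L^2(\pi)$, so
$$E(F-F_1)^2+E(F-F_2)^2\le2(k+2)Q(A).$$
The spectral gap gives
$$E\operatorname{Var}(F_1\mid\gamma)\le Cn^2E\operatorname{Var}(F_1\mid v,\gamma)\le Cn^2E(F_1-F_2)^2.$$
Hence $E\{F-E(F\mid\gamma)\}^2\le Cn^3Q(A)$.

Take $B=\{E(F\mid\gamma)>1/2\}$. Then $\pi(A\triangle B)\le Cn^3Q(A)$ and $Q(B)\le Q(A)+2\pi(A\triangle B)$. ∎

**Lemma 5.** *There are constants $C_1\ge1$ and $A_1$ such that the following holds on the event of Lemma 2. Let*
$$\mathcal S=\Big\{\theta\in\Theta_R:\ \max_j|w_j|\le C_1,\ \ M\le C_1,\ \ \|f_\theta-\mu_0\|^2\le C_1\frac{k\log n}{n}\Big\}.$$
*If $B$ depends only on the hidden weights, $\pi(B)\ge e^{-2K}/2$ and $Q(B)\le n^{-A_1}\pi(B)$, then $\pi_B(\mathcal S^c)\le n^{-4}$.*

*Proof.* Under $\pi_B$, the conditional law of $(w,v)$ given the hidden weights is the same as under $\pi$.

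*Step 1: each output weight is close to its score.* Let $U(\theta)=J(f_\theta)+\frac12|w|^2\log n$, and let $e_j$ be the unit vector in the coordinate $w_j$. Translation invariance of Lebesgue measure gives
$$E_{\pi_B}\exp\{U(\theta)-U(\theta\pm e_j)\}=1.$$
Apply Markov's inequality and Lemma 1. Outside a set of $\pi_B$-probability at most $2kn^{-6}+2e^{-K}$, we have $\theta\in\Theta_{R-1}$ and $U(\theta\pm e_j)\ge U(\theta)-6\log n$ for every $j$ and both signs.

On $\Theta_R$, (A.1) and (A.5) give
$$U(\theta\pm e_j)-U(\theta)\le\big[\pm\{w_j-\Gamma(\gamma_j)\}+\tfrac12\big]\log n+C. \tag{A.7}$$
So outside the exceptional set, $\theta$ belongs to
$$\mathcal T=\{\theta\in\Theta_{R-1}:|w_j-\Gamma(\gamma_j)|\le7\text{ for all }j\}.$$

*Step 2: $M$ is controlled by every output weight.* For a constant $\Lambda\ge24$ to be chosen, let
$$E_j=\{\theta\in B\cap\mathcal T:M>\Lambda(1+|w_j|)\}.$$
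Put $s=1$ if $w_j\ge0$ and $s=-1$ otherwise. Let $E_j'$ be the image of $E_j$ under $\theta\mapsto\theta'=\theta+se_j$. This map is injective, preserves Lebesgue measure, and sends $E_j$ into $B\cap\Theta_R$. By (A.7), it increases $U$ by at most $8\log n$. Therefore
$$\pi_B(E_j)\le n^8\pi_B(E_j').$$

Passing from $\theta$ to $\theta'$ changes $g_i$ only where $|r_i|\le1/k$. By (A.5), it changes $\Gamma$ uniformly by at most $1$. Take $\gamma'$ in the ball (A.6) associated with $\theta$ and $s$. Lemma 3 at $\the`ta'$ shows that, with probability at least $1/2$ over $v$, the log Metropolis ratio is at least
$$(1+|w_j|)(M-|w_j|-11)\log n-C(1+|w_j|)^2\ge\frac\Lambda2\log n.$$
By (A3), the proposal density on this ball is at least $cR^{-b}$. Thus, from any $\theta'\in E_j'$ and averaged over $v$, update (c$_j$) makes a move with ratio at least $n^{\Lambda/2}$ with probability at least $n^{-A'}$. The constant $A'$ does not depend on $\Lambda$.

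Such moves are rare under $\pi_B$. The reverse of such a move is accepted with probability at most $n^{-\Lambda/2}$. By reversibility, those ending in $B$ have stationary flow at most $n^{-\Lambda/2}\pi(B)$. Those leaving $B$ have flow at most $2(k+2)Q(B)$. Hence
$$n^{-A'}\pi_B(E_j')\le n^{-\Lambda/2}+2(k+2)n^{-A_1}.$$
Choosing $\Lambda=2A'+30$ and $A_1=\Lambda/2+2$ gives $\pi_B(E_j)\le2n^{-7}$.

*Step 3: convexity bounds $M$.* By Steps 1 and 2, with $\pi_B$-probability at least $1-n^{-4}$ we have $\theta\in\mathcal T$ and
$$M/\Lambda-1\le|w_j|\le M+7\qquad\text{for all }j.$$
At such a point,
$$\langle g,f_\theta\rangle=\log n\sum_jw_j\Gamma(\gamma_j)\ge\log n\sum_j(w_j^2-7|w_j|)\ge k\log n\Big(\frac{M^2}{2\Lambda^2}-7M-50\Big).$$
On the other hand, $\langle g,f^*\rangle\le VMk\log n$ and $W\le C(1+M)$. So (A.1) and (A.4) give
$$\langle g,f_\theta\rangle\le\langle g,f^*\rangle+J(f^*)-J(f_\theta)\le C(1+M)k\log n-\frac{cn\|f_\theta-\mu_0\|^2}{1+M}.$$
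Comparing the two displays first bounds $M$, and hence every $|w_j|$, by a constant. It then gives $\|f_\theta-\mu_0\|^2\le Ck\log n/n$. ∎

With this constant $C_1$, define
$$\mathcal Z=[-C_1,C_1]\times[-R,R]^{p+1},\qquad \pi^\circ=\pi(\cdot\mid\theta\in\mathcal Z^k),\qquad N(\theta)=\#\{i:|r_i|\le C_1/k\}.$$
Note that $\mathcal S\subset\mathcal Z^k\subset\Theta_R$.

**Lemma 6.** *There is a constant $C_2$ such that, with probability at least $1-2n^{-3}$,*
$$\pi^\circ(N\ge m)\le\Big(\frac{C_2n}{km}\Big)^m\qquad\text{for every integer }m\ge3\log n.$$

*Proof.* Fix a set $I$ of $m$ observations, and let $\pi^\circ_{-I}$ be the restricted posterior computed without them. On $\mathcal Z^k$ we have $\|f_\theta\|_\infty\le C_1/2$. Each likelihood factor, divided by its value at $f=0$, therefore lies between $e^{-C_1/(2\sigma)}$ and $e^{C_1/(2\sigma)}$. Hence $\pi^\circ\le e^{mC_1/\sigma}\pi^\circ_{-I}$.

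The measure $\pi^\circ_{-I}$ is independent of the observations in $I$. By (A1),
$$E\,\pi^\circ\big(|r_i|\le C_1/k\text{ for all }i\in I\big)\le\big(2LC_1e^{C_1/\sigma}/k\big)^m.$$
Sum over the at most $(en/m)^m$ choices of $I$. Apply Markov's inequality with factor $e^m$, and sum the failure probabilities $e^{-m}$ over $m\ge3\log n$. ∎

## Appendix B. Theorem Proofs

### B.1 Theorem 2 Proof

All densities are taken with respect to the $\lambda_j$. Let $a_j$ and $a_j'$ be the conditional densities of coordinate $j$ given the preceding coordinates, under $\pi_B$ and $\pi$ respectively.

Construct $Z\sim\pi_B$ and $Z'\sim\pi$ one coordinate at a time. Given $(Z_{<j},Z'_{<j})$, draw $(Z_j,Z_j')$ from a maximal coupling of $a_j(\cdot\mid Z_{<j})$ and $a_j'(\cdot\mid Z'_{<j})$. Under this construction, $Z_j'$ is conditionally independent of $Z_{>j}$ given $Z_{\le j}$. Denote its conditional law by $K_j(Z_{\le j},\cdot)$.

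We suppress the conditioning arguments of densities from now on. Since $\operatorname{KL}(\pi_B\|\pi)=\kappa$ and $\operatorname{KL}(\pi\|\pi)=0$, the chain rule gives
$$\kappa=EH(Z)-EH(Z')+\sum_jE\log\frac{a_j(Z_j)}{a_j'(Z_j')}. \tag{B.1}$$

Let $q_j=q_j(\cdot\mid Z_{-j})$ be the full conditional density under $\pi$. Then
$$H(Z^{j\leftarrow Z_j'})-H(Z)=\log\frac{q_j(Z_j)}{q_j(Z_j')}.$$
At a point that is not regular, (3.1) fails by at most $(k+1)D$. Therefore
$$EH(Z)-EH(Z')\le\sum_j\Big\{\delta\Pr(Z_j\ne Z_j')-E\log\frac{q_j(Z_j)}{q_j(Z_j')}\Big\}+2kD\epsilon. \tag{B.2}$$

*Comparison with one Gibbs step.* Put $\bar a_j(x)=E\{q_j(x)\mid Z_{<j}\}$. This is the conditional density of coordinate $j$ given the preceding ones under $\pi_BP_j$.

The measure $\pi_BP_j$ has density $P_j(\cdot,B)/\pi(B)$ with respect to $\pi$. Hence $\|\pi_B-\pi_BP_j\|_{TV}=\pi_BP_j(B^c)\le\epsilon$. The two measures have the same marginal on the first $j-1$ coordinates. Passing to the first $j$ coordinates gives
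$$E\|a_j-\bar a_j\|_{TV}\le\epsilon,\qquad E\operatorname{KL}(a_j\|\bar a_j)\le E\log\frac1{P_j(Z,B)}. \tag{B.3}$$

To bound the last expectation, note that $P_j(\theta,B)$ does not depend on $\theta_j$. This gives $\Pr\{P_j(Z,B)<x\}\le xe^\kappa$. For $t\ge1$ and $0<x\le1$,
$$\log(1/x)\le2t(1-x)+\{\log(1/x)-t\}_+ .$$
Taking $t=\kappa+\log(1/\epsilon)$ and integrating the tail bound yields
$$E\operatorname{KL}(a_j\|\bar a_j)\le\epsilon\{2\kappa+2\log(1/\epsilon)+1\}. \tag{B.4}$$

*Replacing $q_j$ by its conditional mean.* Define
$$T_j=\log\frac{q_j(Z_j)}{q_j(Z_j')}-\log\frac{\bar a_j(Z_j)}{\bar a_j(Z_j')},$$
so that $|T_j|\le2D$. Let $\widetilde E$ denote expectation when $Z\sim\pi_BP_j$ and $Z_j'\sim K_j(Z_{\le j},\cdot)$. Under this law, $Z_{-j}$ has the same distribution as before, and $Z_j$ has density $q_j$ given $Z_{-j}$. The factor $q_j(Z_j)$ cancels, leaving
$$\widetilde Ee^{-T_j}=E\iint\bar a_j(x)\,\frac{E\{q_j(y)\mid Z_{<j}\}}{\bar a_j(y)}\,K_j\big((Z_{<j},x),dy\big)\,\lambda_j(dx)=1.$$
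By Jensen's inequality, $\widetilde ET_j\ge0$. The two joint laws are within $\epsilon$ in total variation, so $ET_j\ge-4D\epsilon$.

Given the two pasts, $Z_j$ has density $a_j$ and $Z_j'$ has density $a_j'$. The last inequality can therefore be written as
$$E\log\frac{q_j(Z_j)}{q_j(Z_j')}\ge E\log\frac{a_j(Z_j)}{a_j'(Z_j')}-E\operatorname{KL}(a_j\|\bar a_j)+E\operatorname{KL}(a_j'\|\bar a_j)-4D\epsilon. \tag{B.5}$$

*Conclusion.* Put $t_j=\|a_j'-\bar a_j\|_{TV}$. Maximality of the coupling and (B.3) give $\Pr(Z_j\ne Z_j')\le Et_j+\epsilon$. Pinsker's inequality gives $\operatorname{KL}(a_j'\|\bar a_j)\ge2t_j^2$. Substituting (B.2), (B.4) and (B.5) into (B.1), we obtain
$$\kappa\le\sum_jE(\delta t_j-2t_j^2)+k\epsilon\{2\kappa+2\log(1/\epsilon)+1+6D+\delta\}.$$
Since $\delta t-2t^2\le\delta^2/8$ for all $t$, the theorem follows. ∎

### B.2 Corollary 3 Proof

Let $0<\pi(B)\le1/2$ and $\epsilon=\{100k(1+D+\log k)\}^{-1}$. Suppose that $\pi_BP_j(B^c)\le\epsilon$ for every $j$. Since $\delta\le1$, Theorem 2 gives
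$$\kappa\le\frac18+\frac{2\kappa+2\log100+8}{100}.$$
This implies $\kappa<\log2$, a contradiction. Hence $k^{-1}\sum_j\pi_BP_j(B^c)\ge\epsilon/k$. ∎

### B.3 Theorem 1 Proof

We work on the events of Lemmas 2 and 6, whose intersection has probability at least $1-1/n$. Applying Lemma 5 to the whole state space gives $\pi(\mathcal S^c)\le n^{-4}$. This proves (ii).

For (i), we claim that there are constants $A_2\ge A_1$ and $C_0\ge1$ with the following property. When $k\ge C_0n^{2/3}$, no set $B$ depending only on the hidden weights satisfies
$$e^{-2K}/2\le\pi(B)\le2/3,\qquad Q(B)\le n^{-A_2}\pi(B). \tag{B.6}$$

Suppose that $B$ is such a set. We apply Theorem 2 to $\pi^\circ$, taking $H(\theta)=J(f_\theta)$ and taking each $\lambda_j$ to be the node prior conditioned on $\mathcal Z$. We may take $D=C_1n/\sigma$. Let $P_j$ now denote the exact node updates for $\pi^\circ$.

By Lemma 5, both $\pi$ and $\pi_B$ give $\mathcal S$ probability at least $1-n^{-4}$. Consequently,
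$$\pi_B^\circ\le2\pi_B,\qquad \kappa:=-\log\pi^\circ(B)\ge\log(4/3). \tag{B.7}$$

*Step 1: exact node updates rarely leave $B$.* Let $\theta\in\mathcal S\cap B$. By (A.1) and (A.5),
$$|H(\theta^{j\leftarrow y})-H(\theta)|\le C\log n\qquad\text{for all }y\in\mathcal Z.$$
Under $P_j(\theta,\cdot)$, the new hidden weight $\gamma'\in[-R,R]^{p+1}$ therefore has Lebesgue density at most $n^C\exp\{-|\gamma'|^2/(2n^2)\}$.

By Lemma 3 and (A3), update (c$_j$), averaged over $v$ given $\theta$, moves to the same $\gamma'$ with density at least $n^{-C}\exp\{-|\gamma'|^2/(2n^2)\}$. Membership in $B$ depends only on the hidden weights. So $P_j(\theta,B^c)$ is at most $n^C$ times the probability that update (c$_j$) leaves $B$. Integrating and using (B.7),
$$\pi_B^\circ P_j(B^c)\le2n^{-4}+4(k+2)n^{C-A_2}\le n^{-3}$$
for a sufficiently large constant $A_2$.

*Step 2: most points of $B$ are regular.* Changing one node within $\mathcal Z$ changes $f_\theta$ uniformly by at most $C_1/k$. By (A.1) and the remark after Definition 2, $\theta$ is $\delta$-regular whenever $\delta\ge C_1N(\theta)/(\sigma k)$. By (A.5), $N\le C_3k$ throughout $\mathcal Z^k$, for some constant $C_3$.

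Set
$$\alpha=\max(1,C_1^2C_3/\sigma^2),\qquad m_0=e^\alpha C_2n/k+3\log n,\qquad m=\lceil\kappa/\alpha+m_0\rceil.$$
Lemma 6 gives
$$\pi_B^\circ(N\ge m)\le e^{\kappa-\alpha m}\le n^{-3}.$$
Thus, with $\pi_B^\circ$-probability at least $1-n^{-3}$, a point is $\delta$-regular for
$$\delta=\frac{C_1}{\sigma k}\min\Big(\frac\kappa\alpha+m_0,\ C_3k\Big).$$
This $\delta$ is bounded by a constant. Since $\min(x+y,z)^2\le2xz+2y^2$ for $x,y,z\ge0$,
$$\frac{k\delta^2}{8}\le\frac\kappa4+\frac{C_1^2m_0^2}{4\sigma^2k}.$$

*Step 3: the contradiction.* Theorem 2 with $\epsilon=n^{-3}$ gives
$$\kappa\le\frac\kappa4+\frac{Cm_0^2}{k}+\frac{2\kappa}{n^2}+\frac Cn.$$
Therefore
$$\kappa\le C\Big(\frac{n^2}{k^3}+\frac{\log^2n}{k}\Big).$$
The constant here was obtained assuming only $k\ge n^{2/3}$, so it does not depend on $C_0$. For sufficiently large $C_0$ and $n$, this contradicts (B.7). The claim is proved.

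*Step 4: the mixing time.* Every set $E$ of states with $e^{-2K}<\pi(E)\le1/2$ satisfies
$$Q(E)\ge\tfrac12n^{-A_2-4}\pi(E). \tag{B.8}$$
Otherwise, Lemma 4 would produce a set $B$ satisfying (B.6).

We finish with Corollary 1.5 of Lovász and Simonovits (1993). Consider a lazy reversible chain with an atomless stationary law $\pi$. For $0<s<1/2$, put
$$\Phi_s=\inf_{s<\pi(E)\le1/2}\frac{Q(E)}{\pi(E)-s}.$$
If $d\nu/d\pi\le e^K$, their result gives
$$\|\nu P^t-\pi\|_{TV}\le e^Ks+e^K(1-\Phi_s^2/2)^t.$$
Take $s=e^{-2K}$. By Lemma 1 and (B.8),
$$\|\nu P^t-\pi\|_{TV}\le e^{-K}+\exp\big(K-t\,n^{-2A_2-8}/8\big).$$
Since $K\ge2n$, this is at most $e^{-n}$ for all $t\ge16Kn^{2A_2+8}$. As $K$ is a fixed power of $n$, part (i) follows. ∎
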